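\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\viol}{\mathrm{viol}}

\title{The Sharp Uniform Convergence Exponent of the\\
Sum-of-Squares Hierarchy for the Gromov-Wasserstein Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) problem between spaces with $m$ and $n$ points is a non-convex quadratic program over a transportation polytope. Tran, Nguyen and Soh proved that level $r$ of its Sum-of-Squares (SOS) hierarchy has error $O(1/r)$, with a constant that depends only on $m$, $n$ and the largest cost $K$. We determine the best exponent in such a bound: it is three. The error is at most $10^4K(mn)^4/r^3$ for all marginals and costs, and there are metric measure spaces of a fixed size for which it is at least $c/(r^3\log^9 r)$. For concave objectives, including the quadratic GW problem between Euclidean point sets, we prove a uniform rate $O(1/r^4)$. We also show that the hierarchy is then exact at an explicit level that does not depend on the distances. For uniform marginals this level is polynomial in $m$ and $n$.
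\end{abstract}

\section{Introduction}

Let $(\CX,d_\CX,\mu)$ and $(\CY,d_\CY,\nu)$ be metric measure spaces with points $x_1,\dots,x_m$ and $y_1,\dots,y_n$, all of positive mass. Their couplings form the transportation polytope
\[
\Pi:=\{\pi\in\RR^{m\times n}:\ \pi\mathbf 1=\mu,\ \pi^\top\mathbf 1=\nu,\ \pi\ge0\}.
\]
The discrete {\em Gromov-Wasserstein} problem \cite{Mem11} asks for
\begin{equation}\tag{DGW}\label{eq:dgw}
\GW:=\min_{\pi\in\Pi}L(\pi),\qquad L(\pi):=\sum_{i,j,k,l}L_{ij,kl}\,\pi_{ij}\pi_{kl}.
\end{equation}
We allow arbitrary real coefficients and put $K:=\max|L_{ij,kl}|$. The main example is the distortion cost
\begin{equation}\label{eq:cost}
L_{ij,kl}=|d_\CX(x_i,x_k)^q-d_\CY(y_j,y_l)^q|^p,\qquad p,q\ge1 .
\end{equation}

{\bf Semidefinite lower bounds.} Tran, Nguyen and Soh \cite{TNS25} studied the Schm\"udgen-type SOS bounds $\lb_1\le\lb_2\le\dots\le\GW$, the first of which is the relaxation of \cite{CNKS}. Their convergence theorem \cite[Theorem 4.1]{TNS25} gives
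\begin{equation}\label{eq:old}
\GW-\lb_r\le C(m,n)\,K/r\qquad(r\ge4mn).
\end{equation}
This bound is {\em uniform}: its constant involves neither the marginals nor the individual costs. It therefore names one level that reaches a prescribed accuracy on every instance of a given size. We ask which power of $r$ is the right one in \eqref{eq:old}.

\subsection{Our contributions}

Our first result (Theorem \ref{thm:upper}) replaces \eqref{eq:old} by
\[
\GW-\lb_r\le10^4K(mn)^4/r^3\qquad(r\ge1),
\]
with no additional hypothesis.

Our second result (Theorem \ref{thm:lower}) is that the exponent three cannot be increased. This holds already for the cost \eqref{eq:cost}, for any given $p$ and $q$, on spaces of a fixed size. The two bounds differ by a factor $\log^9r$, which we do not remove.

Our third result concerns objectives that are concave on $\Pi$, such as the Euclidean instances in the experiments of \cite{TNS25}. The uniform rate is then $O(1/r^4)$. Moreover, $\lb_r=\GW$ from an explicit level on, and this level depends only on the marginals (Theorem \ref{thm:exact}).

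{\bf Prior work.} Three lines of work are relevant.

First, the rate $O(1/r)$ holds on every polytope \cite{TT25,HVZ26}, and $O(1/r^2)$ holds on the sphere and the simplex \cite{FF21,Slo22}. The strongest general results we know of were announced, with Lean certificates, by Taveira Blomenhofer et al.\ \cite{BGH26}. For a fixed instance of \eqref{eq:dgw}, their Remark 2.24 gives $O(1/r^2)$. Their Theorem 2.19 gives $O(1/r^4)$ when the active constraints are everywhere linearly independent, which is the case for generic marginals but not for uniform marginals with $m=n$. The constants in both statements depend on the instance. On one fixed generic instance the quartic bound is eventually smaller than our cubic bound. Theorem \ref{thm:lower} shows, however, that no quartic bound of the form \eqref{eq:old} exists, while Theorem \ref{thm:upper} improves on the quadratic rate for all marginals.

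Second, finite convergence of SOS hierarchies is known under non-degeneracy conditions at the minimizers \cite{Nie14}, at a level that depends on the objective. Theorem \ref{thm:exact} needs no such conditions, and one level serves all concave objectives.

Third, we borrow several techniques. The upper bound uses the substitution $\pi_{ij}=y_{ij}^2$ of \cite{TNS25}, squared spherical kernels as in \cite{FF21}, and reweighting of pseudo-expectations as in \cite{BKS17}. It also uses the Dikin ellipsoid (see \cite{Ye92} for its role in non-convex quadratic programming) and the boundedness of scaled projections \cite{Ste89}. The gain over $1/r^2$ comes from realizing most of the covariance that remains after reweighting by actual couplings. Lower bounds through Markov's inequality go back to Stengle \cite{Ste96} and to Baldi and Slot \cite{BS24}. The proof of exactness is a quantitative argument in the spirit of the order-unit method of \cite{BSS12}.

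\section{Background}

We assume $m,n\ge2$, since otherwise $\Pi$ is a point, and put $N:=mn$. Entries of $\pi$ are indexed by the edges $a\in E:=[m]\times[n]$ of the complete bipartite graph, and $\pi^S:=\prod_{a\in S}\pi_a$. We take $(L_{ab})$ symmetric and write $L(\cdot,\cdot)$ for the bilinear form. Let $\CA$ be the affine space defined by the marginal equations, and let $V$ be the space of matrices with zero row and column sums. Thus $L$ is {\em concave} on $\Pi$ exactly when $L\le0$ on $V$.

A {\em cycle} is a vector of $V$ with entries alternately $\pm1$ along a cycle of the graph and zero elsewhere. By flow decomposition, every $v\in V$ is a positive combination of cycles whose non-zero entries have the same signs as those of $v$. We call this a {\em conformal decomposition}.

{\bf The hierarchy.} Let $P$ be a polytope, cut out of its affine hull by affine inequalities $g_i\ge0$. Let $\CT_d(P)$ be the cone of polynomials of degree at most $d$ that agree on the affine hull with a sum
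\[
\sum_I\sigma_I\prod_{i\in I}g_i,\qquad \sigma_I\text{ a sum of squares},\quad\deg\sigma_I+|I|\le d .
\]
Put $\lb_r(f,P):=\sup\{c:f-c\in\CT_{2r}(P)\}$ and $\lb_r:=\lb_r(L,\Pi)$. This is the bound in \eqref{eq:old}. It also equals the Putinar-type bound of \cite{TNS25} at level $2r$, by Theorem 3.1 and Proposition 3.2 of that paper. We use four standard facts.
\begin{itemize}
\item[(T1)] $\CT_d\cdot\CT_{d'}\subset\CT_{d+d'}$.
\item[(T2)] An affine function that is non-negative on $P$ lies in $\CT_1(P)$ (Farkas).
\item[(T3)] If $\phi\in\RR[t]$ has degree at most $d$ and is non-negative on $[0,1]$, then $\phi(\pi_a)\in\CT_d(\Pi)$ (Markov--Luk\'acs).
\item[(T4)] If $\iota$ is affine and $\iota(P')\subset P$, then $\lb_r(f,P)\le\lb_r(f\circ\iota,P')$, by (T1) and (T2).
\end{itemize}
On $\CA$ we have $L+K=\sum_{a,b}(L_{ab}+K)\pi_a\pi_b$. Hence $\GW-\lb_r\le2K$. The same identity, applied to a difference of costs, shows that $\lb_r$ is continuous in $L$.

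{\bf The moment formulation.} A {\em pseudo-expectation} of degree $2r$ is a linear functional $\ell$ on polynomials of degree at most $2r$ with $\ell(1)=1$ and $\ell\ge0$ on $\CT_{2r}(\Pi)$. This cone contains $1\pm\pi^\alpha$ for $|\alpha|\le2r$, so $1$ is an interior point. Separation then gives $\lb_r=\min_\ell\ell(L)$; see also \cite[Proposition 3.2]{TNS25}.

\section{Convergence Analysis}

This section proves the uniform upper bounds.

\begin{theorem}\label{thm:upper}
For all marginals, all costs and all $r\ge1$,
\[
0\le\GW-\lb_r\le10^4\,K\,\frac{(mn)^4}{r^3}.
\]
If $L$ is concave on $\Pi$, then also $\GW-\lb_r\le10^4K(mn)^6/r^4$.
\end{theorem}

We write a pseudo-expectation as a mixture of pieces in which $\sqrt{\pi_a}$ is determined up to about $1/r$. In one piece, an entry either fluctuates little relative to its mean, or fluctuates by only $O(1/r^2)$. Fluctuations of the first kind can be produced by true couplings, so they cause no error. What remains is the interaction of the second kind with fluctuations of size $O(1/r)$.

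Throughout the section $\rho:=N/r$, and $d\omega$ is the uniform probability measure on the unit sphere of $\RR^E$. We begin with the kernel.

\begin{lemma}\label{lem:kernel}
Let $\rho\le3/4$, and let $T$ be a coordinate of a uniform point of the sphere. There is a polynomial $\psi$ of degree $2r-3$ with $\EE\,\psi(T)^2=1$ and $\EE\,\psi(T)^2(1-T)^j\le(2\rho^2)^j$ for $1\le j\le4$.
\end{lemma}

\begin{proof}
Put $k=2r$ and $\lambda=N/2-1$. The orthogonal polynomial of degree $k$ for the law of $T$ is the Gegenbauer polynomial $C_k^\lambda$. By \cite[(4.7.11)]{Sze}, the function $u(\theta)=\sin^\lambda\theta\;C_k^\lambda(\cos\theta)$ satisfies
\[
u''+\Big((k+\lambda)^2-\frac{\lambda(\lambda-1)}{\sin^2\theta}\Big)u=0 .
\]
The interval $[4\lambda/k,(4\lambda+12)/k]$ lies in $(0,2\rho]\subset(0,3/2]$. On it $\sin\theta\ge\theta/2\ge2\lambda/k$, so the coefficient of $u$ is at least $3k^2/4$. By Sturm comparison, every open subinterval of length $4/k$ contains a zero of $u$. The three largest zeros $t_1,t_2,t_3$ of $C_k^\lambda$ are therefore at least $\cos2\rho\ge1-2\rho^2$.

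Let $\psi$ be the normalized multiple of $C_k^\lambda(t)/\prod_{i\le3}(t-t_i)$. Gauss quadrature at the zeros of $C_k^\lambda$ has positive weights and is exact for $\psi^2(1-t)^j$, $0\le j\le4$. Only $t_1,t_2,t_3$ contribute, and the bounds follow.
\end{proof}

Consider a triple $(\bar\pi,\Sigma,\delta)$, where $\bar\pi\in\Pi$, the matrix $\Sigma\in\RR^{E\times E}$ is positive semidefinite with range in $V$, and $\delta\in\RR_+^E$. Write $\sigma_a:=\Sigma_{aa}^{1/2}$ and $D:=\sum_a\delta_a$. We call the triple a {\em piece} if
\begin{equation}\label{eq:piece}
\sigma_a^2\le\bar\pi_a\quad\text{and}\quad\sigma_a\le2\sqrt{\bar\pi_a\delta_a}+3\delta_a\qquad\text{for all }a .
\end{equation}

\begin{lemma}\label{lem:local}
Let $r\ge N^{5/4}$, and let $\ell$ be a pseudo-expectation of degree $2r$. There is a random piece such that $\ell(\pi_a\pi_b)=\EE[\bar\pi_a\bar\pi_b+\Sigma_{ab}]$ for all $a,b$, and $\EE D^2\le100\rho^4$.
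\end{lemma}

\begin{proof}
Note that $\rho^4\le1/N$, so Lemma \ref{lem:kernel} applies.

[Lifting to the sphere]: As in \cite{TNS25}, define $\tilde\ell$ on polynomials of degree at most $4r$ in $y\in\RR^E$ by $\tilde\ell(y^{2\alpha})=\ell(\pi^\alpha)$, and by zero on all other monomials. Write $y^2:=(y_a^2)_a$. A polynomial of degree at most $2r$ has the form $h=\sum_{S\subset E}y^Sh_S(y^2)$, and $\tilde\ell(h^2)=\sum_S\ell(\pi^Sh_S^2)\ge0$. The functional $\tilde\ell$ annihilates multiples of the marginal equations in $y^2$, and hence multiples of $|y|^2-1$. Its value on a polynomial thus depends only on the restriction to the sphere.

[Reweighting]: Put $\psi_\omega(y):=\psi(\langle y,\omega\rangle)$, so that $\int\psi_\omega(y)^2d\omega=1$ on the sphere. Draw $\omega$ with the probability density $\tilde\ell(\psi_\omega^2)$, and define
\[
\ell_\omega(h):=\tilde\ell(\psi_\omega^2h)/\tilde\ell(\psi_\omega^2)\qquad(\deg h\le4).
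\]
For a monomial $h$ of degree at most two, $1-h^2$ agrees on the sphere with a sum of squares of degree at most four. Hence $\tilde\ell(\psi_\omega^2h^2)\le\tilde\ell(\psi_\omega^2)$. By Cauchy--Schwarz, the numerator above vanishes whenever the denominator does. It follows that $\tilde\ell=\EE\,\ell_\omega$ in degrees at most four.

Put $\bar\pi_a:=\ell_\omega(y_a^2)$ and $\Sigma_{ab}:=\ell_\omega(y_a^2y_b^2)-\bar\pi_a\bar\pi_b$. Positivity and the marginal equations show that $\bar\pi\in\Pi$, that $\Sigma$ is positive semidefinite with range in $V$, and that $\sigma_a^2\le\ell_\omega(y_a^4)\le\bar\pi_a$.

Consider the seminorm $\|h\|:=\ell_\omega(h^2)^{1/2}$ on quadratic polynomials. Let $\xi_a:=y_a-\omega_a$ and $\delta_a:=\|\xi_a^2\|$. Then $\|\xi_a\|^2\le\delta_a$, and $|\omega_a|\le\|y_a\|+\|\xi_a\|\le\sqrt{\bar\pi_a}+\sqrt{\delta_a}$. Therefore
\[
\sigma_a\le\|y_a^2-\omega_a^2\|=\|2\omega_a\xi_a+\xi_a^2\|\le2\sqrt{\bar\pi_a\delta_a}+3\delta_a .
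\]

[Bounding $\EE D^2$]: For a unit vector $y$, write a uniform $\omega$ as $Ty+\sqrt{1-T^2}\,\zeta$, with $\zeta$ independent of $T$ and uniform on the unit sphere of $y^\perp$. The odd moments of $\zeta_a$ vanish, and its second and fourth moments are $(1-y_a^2)/(N-1)$ and $3(1-y_a^2)^2/(N^2-1)$. Hence, on the sphere,
\[
\int\psi_\omega(y)^2\xi_a^4\,d\omega=A_1y_a^4+A_2y_a^2(1-y_a^2)+A_3(1-y_a^2)^2,
\]
where, by Lemma \ref{lem:kernel},
\begin{align*}
A_1&=\EE\,\psi(T)^2(1-T)^4\le16\rho^8,\\
A_2&=\tfrac6{N-1}\,\EE\,\psi(T)^2(1-T)^2(1-T^2)\le\tfrac{24}{N-1}\rho^4,\\
A_3&=\tfrac3{N^2-1}\,\EE\,\psi(T)^2(1-T^2)^2\le\tfrac{48}{N^2-1}\rho^4 .
\end{align*}
Applying $\tilde\ell$ and (T3) gives $\EE\,\delta_a^2\le(A_1+A_2)\ell(\pi_a)+A_3$. Since $N\ge4$ and $N\rho^4\le1$,
\[
\EE D^2\le N\sum_a\EE\,\delta_a^2\le N(A_1+A_2+NA_3)\le(16+32+52)\rho^4.\qedhere
\]
\end{proof}

The next lemma bounds the error of one piece. The marginals do not enter the bound.

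\begin{lemma}\label{lem:cov}
Every piece satisfies $L(\bar\pi)+\langle L,\Sigma\rangle\ge\GW-18KN(2D^{3/2}+3D^2)$. If $L$ is concave on $\Pi$, then also $L(\bar\pi)+\langle L,\Sigma\rangle\ge\GW-72KN^2D^2$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\bar\pi$, let $V_S:=V\cap\RR^S$, and let $\Delta:=L(\bar\pi)-\GW\ge0$. Let $X$ be a centered Gaussian vector with covariance $\Sigma$. It takes values in $V_S$ by \eqref{eq:piece}, and $\langle L,\Sigma\rangle=\EE L(X)$. For a random vector $Z$ put $\|Z\|_{2,1}:=\sum_a(\EE Z_a^2)^{1/2}$. Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|\EE L(Z,Z')|\le K\|Z\|_{2,1}\|Z'\|_{2,1},\qquad\|X\|_{2,1}\le2\sqrt D+3D .
\end{equation}

[The Dikin norm]: Equip $\RR^S$ with the norm $|v|_*^2:=\sum_{a\in S}v_a^2/\bar\pi_a^2$. For non-zero $v\in V_S$, both points $\bar\pi\pm v/|v|_*$ lie in $\Pi$. Averaging their costs gives
\begin{equation}\label{eq:dikin}
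L(v)\ge-\Delta\,|v|_*^2\qquad(v\in V_S).
\end{equation}

Let $R$ be the orthogonal projection onto $V_S$ for this norm. We claim that every column of $R$ has $\ell^1$-norm at most $2\sqrt N$. Orient all edges from rows to columns. For $a=(i,j)\in S$, the vector $e_a-Re_a$ is the signed unit flow from $i$ to $j$ in $S$ of least norm. Decompose it conformally into paths and cycles. No cycle occurs, since removing one would decrease the norm. The flow is thus a convex combination of simple paths from $i$ to $j$, each with at most $2\min(m,n)-1$ edges. This proves the claim, which gives $\|RZ\|_{2,1}\le2\sqrt N\|Z\|_{2,1}$.

[Splitting the fluctuation]: Let $\theta:=(2N)^{-1/2}$ and $X'_a:=\min\{1,\theta\bar\pi_a/\sigma_a\}X_a$, with $X'_a=0$ if $\sigma_a=0$. Put $U:=RX'$ and $Y:=X-U=R(X-X')$. Then $\EE|U|_*^2\le\EE|X'|_*^2\le1/2$, so $\EE L(U)\ge-\Delta/2$ by \eqref{eq:dikin}. Since $2\sqrt{\bar\pi_a\delta_a}\le\theta\bar\pi_a+\delta_a/\theta$, we also have
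\[
\|Y\|_{2,1}\le2\sqrt N\sum_a(\sigma_a-\theta\bar\pi_a)_+\le2\sqrt N\,(3+\sqrt{2N})D\le6ND .
\]

[Conclusion]: If $\|X\|_{2,1}\le6ND$, then $\EE L(X)\ge-6KND\|X\|_{2,1}$ by \eqref{eq:cs}. Otherwise $\|Y\|_{2,1}\le\|X\|_{2,1}$, and the identity $L(X)=L(U)+2L(X,Y)-L(Y)$ gives
\[
\EE L(X)\ge-\Delta/2-18KND\|X\|_{2,1}.
\]
In both cases the first assertion follows from \eqref{eq:cs}. If $L\le0$ on $V$, then $L(X)\ge2L(U)+2L(Y)$, so $\EE L(X)\ge-\Delta-2K(6ND)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $r<N^{5/4}$, both bounds are at least $2K$ and there is nothing to prove. Otherwise apply Lemma \ref{lem:local} to an optimal $\ell$, so that $\lb_r=\EE[L(\bar\pi)+\langle L,\Sigma\rangle]$. Jensen's inequality gives $\EE D^{3/2}\le32\rho^3$. By Lemma \ref{lem:cov},
\[
\GW-\lb_r\le18KN(64\rho^3+300\rho^4)\le10^4KN\rho^3 .
\]
In the concave case the same lemma gives the bound $7200KN^2\rho^4$.
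\end{proof}

\section{Optimality of the Exponent}

We now show that the cubic rate is attained, up to logarithms, by genuine distortion costs.

\begin{theorem}\label{thm:lower}
Fix $p,q\ge1$. There are $m_0,n_0$ and $c>0$ with the following property. For all $m\ge m_0$, $n\ge n_0$ and $r\ge2$, there are metric measure spaces with $m$ and $n$ points for which the cost \eqref{eq:cost} has $K\le2^p$ and
\[
\GW-\lb_r\ge\frac{c}{r^3\log^9r}.
\]
\end{theorem}

We first construct a hard quadratic program in eight variables, and then embed it in a GW problem. Given $r$ and $\gamma_0\in(0,1/2)$, put
\[
k:=\lceil\log r\rceil,\qquad\epsilon:=k/r,\qquad\gamma:=\gamma_0k^{-6}.
\]
We take $r$ so large that $\epsilon\le1/2$. Let $P$ be the set of $(t,x,y,u)\in\RR^3\times\RR\times\RR\times\RR^3$ with
\[
|t_i|\le x,\qquad\gamma\epsilon^2\le x\le y\le1,\qquad y\ge\epsilon^2,\qquad|u_i|\le1 .
\]
With $Bt:=(t_1-t_2,\,t_2-t_3,\,t_3-t_1)$, define
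\[
f:=\epsilon|u|^2-2\langle Bt,u\rangle+8\epsilon\big((1+\gamma)x-\gamma\epsilon^2\big)+10(y-\epsilon^2).
\]
The coefficients of $f$ are bounded by an absolute constant.

\begin{proposition}\label{prop:hard}
We have $f\ge0$ on $P$. For a suitable absolute constant $\gamma_0$ and all large $r$, we have $\lb_r(f,P)\le-\frac12\epsilon^3\gamma^2=-\frac12\gamma_0^2k^{-9}r^{-3}$.
\end{proposition}

\begin{proof}
The letter $C$ denotes absolute constants.

[Non-negativity]: On $P$ we have $|Bt|^2\le8x^2$, as one checks at the vertices of the cube. If $x\le\epsilon^2$, every term of
\[
\epsilon f=|Bt-\epsilon u|^2+(8x^2-|Bt|^2)+8(x-\gamma\epsilon^2)(\epsilon^2-x)+10\epsilon(y-\epsilon^2)
\]
is non-negative. If $x>\epsilon^2$, put $t':=\epsilon^2t/x$. Then $2|\langle B(t-t'),u\rangle|\le2\sqrt{24}\,(x-\epsilon^2)\le10(y-\epsilon^2)$, and so $f(t,x,y,u)\ge f(t',\epsilon^2,\epsilon^2,u)\ge0$.

[Restricting a certificate]: Suppose the second assertion fails. Then there is a sequence with $r\to\infty$ and $\gamma_0\to0$ along which
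\[
f+\tfrac12\epsilon^3\gamma^2=\sum_IG_I,\qquad G_I=\sigma_I\prod_{i\in I}g_i,\qquad\deg G_I\le2r .
\]
Here the $g_i$ are the sixteen constraints of $P$, and $\sigma_I\ge0$ on $\RR^8$. In particular $0\le G_I\le C$ on $P$. The affine map
\[
\iota(\tau,\xi):=(\epsilon^2\tau,\ \epsilon^2\xi,\ \epsilon^2,\ \epsilon B\tau)
\]
sends $\Omega:=\{(\tau,\xi)\in\RR^3\times\RR:|\tau_i|\le\xi,\ \gamma\le\xi\le1\}$ into $P$, and
\begin{equation}\label{eq:pyramid}
\epsilon^{-3}f\circ\iota=8\big((1+\gamma)\xi-\gamma\big)-|B\tau|^2 .
\end{equation}
Hence $H_I:=\epsilon^{-3}G_I\circ\iota$ satisfies $0\le H_I\le9$ on $\Omega$.

[Reducing the degree to $O(k)$]: Fix a basis $b_1,\dots,b_5$ of $\RR^5$ in the cone $\{(t,x,y):|t_i|\le x\le y\}$, with all $y$-coordinates equal to $1/10$. Then $P$ contains the points with
\[
(t,x,y)=(0,\epsilon^2,\epsilon^2)+\textstyle\sum_j\lambda_jb_j,\qquad\lambda\in[0,1]^5,\quad u\in[-1,1]^3 .
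\]
If $(\tau,\xi)$ lies in the complex polydisc of radius $4$, then $\iota(\tau,\xi)$ has coordinates $|\lambda_j|\le C\epsilon^2$ and $|u_i|\le8\epsilon$.

Bernstein's inequality says that a polynomial of degree $d$, bounded by $1$ on $[-1,1]$, is bounded by $\max_\pm|z\pm\sqrt{z^2-1}|^d$ at $z\in\mathbb C$. This is at most $e^{C\epsilon d}$ both for $z=2\lambda_j-1$ and for $z=u_i$. Apply it in each of the eight variables in turn. Since $\epsilon r=k$ and $\epsilon^{-3}\le e^{3k}$, we obtain $|H_I|\le e^{Ck}$ on the polydisc of radius $4$.

By Cauchy's estimate, the homogeneous part of degree $j$ of $H_I$ is bounded by $e^{Ck}2^{-j}$ on the polydisc of radius $2$. Thus $H_I=H_I'+H_I''$, where $\deg H_I'\le Ck$ and $|H_I''|\le1$ on that polydisc. In particular $|H_I'|\le10$ on $\Omega$.

[Reducing the degree to two]: Markov's inequality on a convex body of width $w$ states that $\sup|\nabla h|\le4w^{-1}(\deg h)^2\sup|h|$ \cite{Wil74}. The width of $\Omega$ is bounded below. Apply this inequality repeatedly to $H_I'$, and apply Cauchy's estimate to $H_I''$. For $j\ge1$, the homogeneous part of degree $j$ of $\tau\mapsto H_I(\tau,\gamma)$ is then bounded by $(Ck^2|\tau|)^j$. Put
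\[
J_I(\zeta):=\gamma^{-2}H_I(\gamma\zeta,\gamma),\qquad\text{so that}\qquad\sum_IJ_I=\tfrac{17}2-|B\zeta|^2 .
\]
On every bounded subset of $\RR^3$, the terms of degree at least three in $J_I$ sum to $O(k^6\gamma)=O(\gamma_0)$, which tends to zero. Also $0\le J_I\le9$ on $[-1,1]^3$. Along a subsequence, each $J_I$ therefore converges locally uniformly to a polynomial $J_I^*$ of degree at most two.

[The contradiction]: At the point $\iota(\gamma\zeta,\gamma)$, the constraints $x\pm t_i$ are positive multiples of $1\pm\zeta_i$. For fixed $\zeta$, the other ten constraints are eventually non-negative there. Let $e_I$ be the product of those factors $1\pm\zeta_i$ that correspond to members of $I$. Then $e_IJ_I^*\ge0$ on $\RR^3$.

Since $e_I$ changes sign across each of its zero planes, $J_I^*$ vanishes on these planes. So $J_I^*$ is $e_I$ times a non-negative polynomial. By degree, it is either a sum of squares of affine functions, or a non-negative multiple of a product of one or two factors $1\pm\zeta_i$.

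Consider the functional that gives the classical Max-Cut gap of the triangle:
\[
\Lambda(1)=\Lambda(\zeta_i^2)=1,\qquad\Lambda(\zeta_i)=0,\qquad\Lambda(\zeta_i\zeta_j)=-\tfrac12\quad(i\ne j).
\]
It is non-negative on both kinds of polynomials. But $\Lambda(\frac{17}2-|B\zeta|^2)=\frac{17}2-9<0$.
\end{proof}

For a directed graph with arc set $A$ and no loops or isolated nodes, a {\em flow polytope} is the set of $z\in[0,1]^A$ with prescribed net outflow at each node. We require that it meets $(0,1)^A$. The next lemma turns quadratic programs over such polytopes into GW problems.

\begin{lemma}\label{lem:embed}
Fix $p,q\ge1$ and a directed graph. There are $m_0,n_0$ and $c_1>0$ with the following property. Let $F$ be a flow polytope of the graph, and let $f$ be a quadratic polynomial with coefficients in $[-1,1]$. Then there are metric measure spaces with $m_0$ and $n_0$ points for which \eqref{eq:cost} has $K\le2^p$ and
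\[
\GW-\lb_r\ge c_1\big(\min_Ff-\lb_r(f,F)\big)\qquad\text{for all }r .
\]
\end{lemma}

\begin{proof}
All non-zero distances will lie in $[1,2]$, so the triangle inequality is automatic. Taking $q$-th roots preserves this property, and we may assume $q=1$. The function $\omega(d):=(2-d)^p-(d-1)^p$ maps $[1,2]$ onto $[-1,1]$, with $\omega(1)=1$ and $\omega(3/2)=0$.

[Encoding the polytope]: Add a separate arc whose flow is forced to be $1/2$. On $F$, linear terms can then be written as quadratic terms. Subdivide each arc into a directed path of $2M+1$ arcs, where $M$ is chosen below. Let $\CX_1$ be the set of arcs and $\CY_1$ the set of nodes of the new graph.

For $z\in F$ define $\pi^z\in\RR^{\CX_1\times\CY_1}$ as follows. If $i$ is part of the original arc $e$, then row $i$ has the entry $z_e$ at its tail, $1-z_e$ at its head, and zero elsewhere. The row sums are $1$, and the column sums are positive and independent of $z$. Conversely, every non-negative matrix with these sums that is supported on incident pairs equals some $\pi^z$.

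[Encoding the objective]: Call the $M$ even-numbered arcs of each path {\em probes}. No two probes share an endpoint. Put $d_\CY=2$ between the tails of distinct probes, and $d_\CY=1$ between all other distinct nodes. Let $\Theta$ be a symmetric matrix with entries in $[-1,1]$, indexed by the original arcs. For distinct probes $i,i'$ on $e,e'$, choose $d_\CX(i,i')$ with $\omega(d_\CX(i,i'))=\Theta_{ee'}$. Put $d_\CX=3/2$ between all other distinct arcs.

Consider the contribution of an ordered pair of rows to $L(\pi^z)$. Two distinct probes contribute a constant plus $\Theta_{ee'}z_ez_{e'}$, and there are at least $M(M-1)$ such pairs for each $(e,e')$. Any other pair without a common endpoint contributes $2^{-p}$. The remaining $O(M)$ pairs contribute a quadratic polynomial in $z$ that is independent of $\Theta$ and has coefficients $O(M)$. So for some $M$ depending only on the graph and $p$, we can choose $\Theta$ with
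\[
L(\pi^z)=f(z)+\text{constant}\qquad(z\in F).
\]

[Adding anchors]: Add to both spaces points $o_j$, $j\in\CY_1$, at mutual distance $2$. Put $d_\CY(j',o_j)=2$ if $j'=j$, and $1$ otherwise. Put $d_\CX(i,o_j)=3/2$ if $j$ is an endpoint of $i$, and $1$ otherwise. Fix pairwise distinct weights $w_j>0$ with sum $1$, and let $\pi^0$ put mass $w_j$ on $(o_j,o_j)$. For $\vartheta\in(0,1)$, let $\mu,\nu$ be the marginals of
\[
\hat\pi^z:=(1-\vartheta)\pi^0+\vartheta\,|\CX_1|^{-1}\pi^z .
\]
Let $\Gamma$ consist of the incident pairs and the pairs $(o_j,o_j)$. The couplings supported on $\Gamma$ are exactly the $\hat\pi^z$.

Half the gradient of $L$ at $\pi^0$ is the matrix $G(x,y)=\sum_jw_j|d_\CX(x,o_j)-d_\CY(y,o_j)|^p$. Put $\varphi(i):=\sum_jw_j(d_\CX(i,o_j)-1)^p$ for $i\in\CX_1$, and $\varphi(o_j):=0$. Directly from the definitions,
\begin{gather*}
G(i,j)-\varphi(i)=w_j\,\omega(d_\CX(i,o_j)),\qquad G(i,o_j)-\varphi(i)\ge w_j,\\
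G(o_j,o_j)=0,\qquad G(o_j,y)\ge w_j\quad(y\ne o_j).
\end{gather*}
Thus $G(x,y)-\varphi(x)$ vanishes on $\Gamma$ and is at least $\min_jw_j$ elsewhere. In particular $\langle G,\pi^z\rangle$ is constant, and
\begin{equation}\label{eq:face}
L(\hat\pi^z)=c_1f(z)+\text{constant},\qquad c_1:=(\vartheta/|\CX_1|)^2 .
\end{equation}

[Locating the minimizers]: Let $\pi^*$ be an optimal coupling. As $\vartheta\to0$, we have $\pi^*\to\pi^0$, uniformly in $F$ and $f$. Indeed, $\GW=O(\vartheta)$, so any limit point is a coupling of the anchors with zero cost. Such a coupling is induced by a bijection that preserves the weights, and this bijection is the identity.

Suppose that $\pi^*$ has mass outside $\Gamma$. A conformal decomposition of $\hat\pi^z-\pi^*$ contains a cycle $\chi$ that is non-positive outside $\Gamma$ and has an entry $-1$ there. It is a feasible direction at $\pi^*$, and $\langle G,\chi\rangle\le-\min_jw_j$. Since $\nabla L(\pi^*)\to2G$, this contradicts optimality once $\vartheta$ is below a threshold independent of $F$ and $f$.

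Fix such a $\vartheta$. Then $\GW=\min_zL(\hat\pi^z)$. The lemma follows from \eqref{eq:face} and from (T4) applied to $z\mapsto\hat\pi^z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The polytope $P$ is affinely isomorphic to a flow polytope of a fixed graph. Take nodes $v_0,\dots,v_5$. For $i=1,2,3$, join $v_{i-1}$ to $v_i$ by two arcs with flows $(x\pm t_i)/2$. Add the arcs
\[
v_3\to v_4,\qquad v_0\to v_4,\qquad v_4\to v_5,\qquad v_5\to v_0,
\]
with flows $x-\gamma\epsilon^2$, $y-x$, $y-\epsilon^2$ and $y$. For each $i$, also join two new nodes by two parallel arcs with flows $(1\pm u_i)/2$. The net outflows are constant, these formulas parametrize all solutions of the flow equations, and the bounds $0\le z\le1$ describe $P$.

In the flow variables, $f$ still has bounded coefficients. Proposition \ref{prop:hard}, (T4) and Lemma \ref{lem:embed} give the theorem for $m=m_0$, $n=n_0$ and large $r$. The remaining $r$ follow from the monotonicity of $\lb_r$, after decreasing $c$.

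To enlarge the spaces, split a point into several copies. This changes neither $\GW$ nor $\lb_r$, by (T4) applied to splitting and to merging. Then place the copies at a small positive mutual distance and use continuity in $L$.
\end{proof}

\noindent{\em Remark: The instances can be given generic marginals. If two pairs of positive marginals are close, each polytope is mapped into the other by a map $\pi\mapsto(1-s)\pi+s\pi'$ with $s$ small and $\pi'$ a fixed probability matrix. By (T4), the gap is continuous in the marginals. So the instance-dependent constants in the quartic rate of \cite{BGH26} cannot be bounded in terms of $m$, $n$ and $K$.}

\section{Finite Convergence for Concave Objectives}

Our last result says that the error vanishes at a level that can be read off from the marginals. Let
\[
\eta:=\min\big\{|\mu(I)-\nu(J)|:\ I\subset[m],\ J\subset[n],\ \mu(I)\ne\nu(J)\big\}.
\]

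\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ such that $\lb_r=\GW$ for every $L$ that is concave on $\Pi$ and every
\[
r\ge C\,(mn)^{12}\,\eta^{-2}\log(mn/\eta).
\]
\end{theorem}

Uniform marginals have $\eta\ge1/(mn)$, so the level is polynomial in that case. The hypothesis holds for \eqref{eq:cost} when $p=2$ and the matrices $D_\CX=(d_\CX^q)$ and $D_\CY=(d_\CY^q)$ are conditionally negative definite, because then $L(v)=-2\operatorname{tr}(D_\CX vD_\CY v^\top)\le0$ on $V$ \cite{ML18,SVP21}. This covers Euclidean point sets of any dimension with $1\le q\le2$.

Throughout the section we put
\[
f:=L-\GW,\qquad Q:=-L,\qquad h_z(\pi):=f(\pi)+Q(\pi-z)\quad(z\in\CA),\qquad\kappa:=N^3/\eta .
\]
The function $h_z$ is the tangent plane of $f$ at $z$. It is affine, and $h_z\ge f\ge0$ on $\Pi$. We write $g\preceq g'$ if $g'-g\in\CT_d(\Pi)$ for some $d$, and we count degrees at the end. Note that $0\preceq h_z$ and $f\preceq h_z$.

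We need three facts about $\eta$. Call $S\subset E$ {\em balanced} if $\mu(I)=\nu(J)$ for every connected component $(I,J)$ of the spanning subgraph with edge set $S$. Put $\viol(g):=\|g\mathbf 1-\mu\|_1+\|g^\top\mathbf 1-\nu\|_1$, and let $g$ be supported on $S$.
\begin{itemize}
\item[(B1)] If $S$ is not balanced, then $\viol(g)\ge\eta$. This follows by summing over a component.
\item[(B2)] If $S$ is balanced, some $z\in\CA$ supported on $S$ has $\|z-g\|_\infty\le\viol(g)/2$. Indeed, correct the marginals along a spanning tree of each component. The correction on an edge equals, up to sign, the net residual on either side of it.
\item[(B3)] Non-zero entries of vertices of $\Pi$ are at least $\eta$. The support of a vertex is a forest, so each such entry has the form $|\mu(I)-\nu(J)|$.
\end{itemize}

The first lemma bounds the curvature of $f$ by any of its tangent planes.

\begin{lemma}\label{lem:curv}
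Let $z,w\in\CA$ and $\phi,\phi'\succeq0$. If $\phi\cdot(\pi_a-z_a)^2\preceq\phi'\pi_a$ for all $a$, then $\phi\,Q(\pi-z)\preceq\kappa\,\phi'h_w$.
\end{lemma}

\begin{proof}
Let $c_a\ge0$ be the minimum of $h_w(v)/v_a$ over the vertices $v$ of $\Pi$ with $v_a>0$, attained at $v^{(a)}$. Then $c_a\pi_a\preceq h_w$ by (T2). For a cycle $\chi$ put
\[
\lambda:=\sum_{a:\chi_a\ne0}\frac1{v^{(a)}_a}\le\frac N\eta,\qquad\bar v:=\frac1\lambda\sum_{a:\chi_a\ne0}\frac{v^{(a)}}{v^{(a)}_a}\in\Pi .
\]
Both points $\bar v\pm\chi/\lambda$ lie in $\Pi$. Averaging $f$ over them gives
\[
Q(\chi)\le\lambda^2f(\bar v)\le\lambda^2h_w(\bar v)\le\frac N\eta\sum_{a:\chi_a\ne0}c_a .
\]
Now $\sqrt Q$ is a seminorm on $V$. A conformal decomposition of $v\in V$ therefore gives $\sqrt{Q(v)}\le\sqrt{N/\eta}\,\sum_a\sqrt{c_a}\,|v_a|$, and so $Q(v)\le(N^2/\eta)\sum_ac_av_a^2$. A non-negative quadratic function on $\CA$ is a sum of squares there. Hence
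\[
\phi\,Q(\pi-z)\preceq\frac{N^2}\eta\sum_ac_a\,\phi\cdot(\pi_a-z_a)^2\preceq\frac{N^2}\eta\sum_a\phi'c_a\pi_a\preceq\kappa\,\phi'h_w.\qedhere
\]
\end{proof}

Call $(S,z)$ {\em admissible} if $z\in\CA\cap[-1,2]^E$ is supported on $S$. The point $z$ need not lie in $\Pi$. By (B2) with $g=0$, every balanced $S$ belongs to an admissible pair. An admissible pair satisfies $\pi^S(\pi_a-z_a)^2\preceq4\pi_a$ for all $a$, so Lemma \ref{lem:curv} gives $\pi^SQ(\pi-z)\preceq4\kappa h_w$ for all $w\in\CA$. Since $0\preceq\pi^S\preceq1$, it follows that
\begin{equation}\label{eq:compare}
\pi^Sh_z\preceq5\kappa\,h_w\quad(w\in\CA),\qquad\qquad\pm\pi^Sf\preceq4\kappa\,h_z .
\end{equation}
Fix a pseudo-expectation $\ell$ of degree high enough for the certificates below, and put
\[
W:=\sup\{\ell(\pi^Sh_z):(S,z)\text{ admissible}\}\in[0,\infty).
\]
We will measure both the main term and all errors in multiples of $W$. This is why the level does not depend on $L$.

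\begin{lemma}\label{lem:small}
If $0\preceq\phi\preceq\beta$ for a constant $\beta$, then $|\ell(\phi f)|\le4\kappa(N/\eta)^{2N}\beta\,W$.
\end{lemma}

\begin{proof}
For $\alpha\in\{0,1,2\}^E$ let $S(\alpha):=\{a:\alpha_a=2\}$. If $S(\alpha)$ is not balanced, take a component $(I,J)$ with $|\mu(I)-\nu(J)|\ge\eta$. On $\CA$,
\[
\mu(I)-\nu(J)=\sum_{a\in I\times J^c}\pi_a-\sum_{a\in I^c\times J}\pi_a,
\]
and none of these edges lies in $S(\alpha)$. So $\pi^\alpha$ is a combination of the monomials $\pi^\alpha\pi_a$, $a\notin S(\alpha)$, with coefficients of total modulus at most $N/\eta$.

Start from $\alpha=0$ and repeat this step. After at most $2N$ rounds we have $1=\sum_\alpha b_\alpha\pi^\alpha$ on $\CA$, where every $S(\alpha)$ is balanced and $\sum|b_\alpha|\le(N/\eta)^{2N}$. For each term choose an admissible pair $(S,z)$ with $S=S(\alpha)$. Since $(\pi^S)^2$ divides $\pi^\alpha$, \eqref{eq:compare} gives $\pm\phi\,\pi^\alpha f\preceq4\kappa\beta\,\pi^Sh_z$. Apply $\ell$ and sum.
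\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We must show that $\ell(f)\ge0$. Put
\[
\delta:=\frac1{50N^2\kappa},\qquad k:=\lceil16N\delta^{-2}\log(1/\delta)\rceil,\qquad\varepsilon:=k^2e^{-k\delta^2}.
\]
Since $k\le\delta^{-4}$, $160\kappa^2\le\delta^{-2}$ and $N/\eta\le1/\delta$, we have
\begin{equation}\label{eq:tiny}
160\kappa^2(N/\eta)^{2N}k^{2N}\varepsilon/\delta\le\delta^{6N-11}\le1 .
\end{equation}

[A partition of unity]: Let $B_j(t):=\binom kjt^j(1-t)^{k-j}$. Put $\phi_0:=\sum_{j<2\delta k}B_j$, and $\phi_{j/k}:=B_j$ for $2\delta k\le j\le k$. These are at most $k$ non-negative polynomials on $[0,1]$ with sum $1$. For $t\in[0,1]$ and every index $s\ne0$,
\begin{equation}\label{eq:tails}
\phi_s(t)\le kt,\qquad\phi_s(t)\le\varepsilon t^2\ \text{ if }|t-s|\ge\delta,\qquad\phi_0(t)\le\varepsilon\ \text{ if }t\ge3\delta .
\end{equation}
The first bound is a union bound, and the third is Hoeffding's inequality. For the second, use $B_j(t)\le k^2t^2\Pr[\mathrm{Bin}(k-2,t)=j-2]$. By Hoeffding's inequality this probability is at most $e^{-2(k\delta-2)^2/k}\le e^{-k\delta^2}$.

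For a matrix $g=(g_a)_{a\in E}$ of indices put $\Phi_g:=\prod_a\phi_{g_a}(\pi_a)$. There are at most $k^N$ such products. They satisfy $\Phi_g\succeq0$ and sum to $1$. Call $g$ {\em near} if $\viol(g)\le8N\delta$, and {\em far} otherwise.

[Far terms]: By \eqref{eq:tails} and (T3), $\pm\Phi_g\cdot(\pi_a-g_a)\preceq3\delta\Phi_g+\varepsilon$. On $\CA$, the constant $\viol(g)$ is a combination of the functions $\pi_a-g_a$ with coefficients in $[-2,2]$. Hence $\viol(g)\Phi_g\preceq6N\delta\Phi_g+2N\varepsilon$, and so $\Phi_g\preceq\varepsilon/\delta$ for far $g$. The sum $\Phi_{\rm far}$ of the far products thus satisfies $\Phi_{\rm far}\preceq k^N\varepsilon/\delta\le1/2$. By Lemma \ref{lem:small} and \eqref{eq:tiny},
\begin{equation}\label{eq:far}
\ell(\Phi_{\rm far}f)\ge-\frac W{40\kappa}.
\end{equation}

[Near terms]: Let $g$ be near, with support $S$. Since $8N\delta<\eta$, (B1) and (B2) give an admissible pair $(S,z)$, with $z=z(g)$ and $\|z-g\|_\infty\le4N\delta$. For $t\in[0,1]$, \eqref{eq:tails} gives
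\[
\phi_{g_a}(t)(t-z_a)^2\le
\begin{cases}
t\,\big(25N^2\delta\,\phi_{g_a}(t)+4\varepsilon t\big),&a\in S,\\
t\,\big(3\delta\,\phi_0(t)+\varepsilon\big),&a\notin S .
\end{cases}
\]
In the first case we used that $|t-g_a|<\delta$ implies $t\ge\delta$ and $|t-z_a|\le5N\delta$. Apply (T3), multiply by the other factors of $\Phi_g$, and use $\phi_s(t)\le kt$. This yields
\[
\Phi_g\cdot(\pi_a-z_a)^2\preceq\big(25N^2\delta\,\Phi_g+4\varepsilon k^N\pi^S\big)\pi_a .
\]
Lemma \ref{lem:curv} with $w=z$ gives $\Phi_gQ(\pi-z)\preceq\frac12\Phi_gh_z+4\kappa\varepsilon k^N\pi^Sh_z$. Recall that $f=h_z-Q(\pi-z)$. Summing over near $g$ and using \eqref{eq:tiny}, we obtain
\begin{equation}\label{eq:near}
\sum_{g\text{ near}}\ell(\Phi_gf)\ge\frac12\sum_{g\text{ near}}\ell(\Phi_gh_{z(g)})-\frac W{40\kappa}.
\end{equation}

[Conclusion]: For every admissible pair $(S,z)$, \eqref{eq:compare} gives
\[
5\kappa\sum_{g\text{ near}}\ell(\Phi_gh_{z(g)})\ge\ell\big((1-\Phi_{\rm far})\pi^Sh_z\big)\ge\tfrac12\,\ell(\pi^Sh_z).
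\]
The sum on the right of \eqref{eq:near} is therefore at least $W/(10\kappa)$. Adding \eqref{eq:far} and \eqref{eq:near} gives $\ell(f)\ge0$.

Every certificate used has degree at most $Nk+2N+2\le2Nk$. So it suffices that $r\ge Nk$, and $Nk=O(N^{12}\eta^{-2}\log(N/\eta))$.
\end{proof}

\section{Conclusions and Future Directions}

For every sufficiently large fixed size, the worst-case error of the SOS hierarchy for the GW problem is $r^{-3+o(1)}$, over all marginals and all bounded costs. The hard instances have marginals whose partial sums nearly coincide at the scale $r^{-2}$, up to logarithmic factors. Concave problems, and in particular Euclidean ones, converge uniformly at rate $O(1/r^4)$ and are solved exactly at a level determined by their marginals.

Several questions remain. We do not know the correct power of $\log r$ between Theorems \ref{thm:upper} and \ref{thm:lower}, or the smallest sizes at which the exponent three occurs. We have also not optimized the powers of $mn$. In particular, the level in Theorem \ref{thm:exact} is far above the first level, at which exactness is often observed in practice \cite{CNKS,TNS25}.

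\end{document}
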